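\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathsf R}
\newcommand{\F}{\mathsf F}
\newcommand{\X}{\mathsf X}
\newcommand{\U}{\mathbin{\mathsf U}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\EXP}{\textsc{Exptime}}

\title{A Short Proof of the Complexity of Synthesizing\\ Fully-Uniform Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the synthesis of \emph{fully-uniform strategies} in finite two-player arenas. Specifications are written in LTL extended with a modality $\R$ that ranges over related plays, the relation being given by a finite transducer. Maubert, Pinchinat and Bozzelli showed that, for formulas with at most $n$ nested modalities $\R$, deciding whether such a strategy exists is $\max(2,n)$-\EXP-complete. We give a short proof of both bounds from classical results on LTL and alternating machines. The lower bound adapts Meyer's yardstick method. It needs no cell addresses or nested counters, and uses a single relation that reads only the length of its second argument. For each $n\geq1$, it gives $n$-\EXP-hardness for one fixed formula of depth $n$.
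\end{abstract}

\section{Introduction}

In a game of infinite duration, a temporal objective judges each play by itself. Many natural requirements also compare a play with other plays. A player may have to keep a secret from an observer, for instance, and whether she succeeds depends on all the plays that the observer confuses with the actual one. Logics of knowledge and time \cite{HV89} express such requirements when the comparison is an indistinguishability relation.

Uniform strategies \cite{MP12,MPB13} allow any relation between finite plays that a transducer can recognize. Their specification language adds to LTL a modality $\R$, which asks that a formula hold in all related plays. When $\R$ ranges over all plays of the arena, the strategies meeting the specification are called \emph{fully-uniform}. The main theorem of Maubert, Pinchinat and Bozzelli \cite{MPB13} says that their existence is an $n$-\EXP-complete problem for formulas of $\R$-depth at most $n$ when $n>2$, and a $2$-\EXP-complete one when $n\leq2$.

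The upper bound was proved in \cite{MP12}. Each layer of modalities is removed by a powerset construction on the arena, after which the relation is lifted to the new arena. The proof of the lower bound is omitted from \cite{MPB13}. A full treatment, for a branching-time version of the language, appeared in \cite{Mau14,BMP15}. We describe these two works from memory: their reduction gives each tape cell an address, written as a counter whose digits have addresses of their own, and so on, and it checks and compares these counters at each level. Related tight bounds are known for model checking knowledge and time \cite{BMM24}.

Our reduction has no addresses. We relate a play $u$ to a play $u'$ when $u$ is \emph{not} a correct computation on a tape of width $|u'|$. Suppose that a formula $\theta$ holds of some plays, all of length $d$. Then $\R\neg\theta$ says that the current play is a correct computation of width $d$. If the machine is counting in binary, its complete computations all have the same length, which is at least $2^d$. This gives a new formula of the same kind as $\theta$, at the cost of one modality. We repeat this step, and use the last modality to check the computation of an alternating machine. One machine, one arena and one relation serve at all levels.

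The idea of using the computation of a counting machine as the next yardstick is due to Meyer \cite{Mey75}; see also Stockmeyer \cite{Sto74}. Recognizing incorrect computations by a local error at a prescribed distance goes back to \cite{MS72}. Our contribution is to carry out this method with exactly one modality per exponential, by a relation that also checks the game itself. For the upper bound we keep the powerset idea of \cite{MP12}, but never lift the relation. We use the closure of regular languages under rational preimages, as Bekker and Goranko do for modal logic on rational Kripke models \cite{BG08}.

Section~\ref{sec-prelim} fixes notation and states the classical results we use. Section~\ref{sec-uniform} recalls fully-uniform strategies, and Section~\ref{sec-example} shows the mechanism of the reduction on a small example. We prove the theorem in Section~\ref{sec-synth} and comment on the proof in Section~\ref{sec-discussion}.

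\section{Preliminaries}
\label{sec-prelim}

An \emph{arena} $\G=(V,E,v_0,\ell)$ has a finite set of positions $V=V_1\uplus V_2$, shared between Players 1 and 2, edges $E\subseteq(V_1\times V_2)\cup(V_2\times V_1)$, an initial position $v_0$, and a finite set $\ell(v)$ of atomic propositions for each position $v$. As usual, every position has a successor. A \emph{play} is a finite or infinite path from $v_0$. We write $\pi[i]$ for the position of index $i$ in $\pi$, and $\pi[0,i]$ for the prefix ending there. A \emph{strategy} for Player 1 chooses a successor after each finite play ending in $V_1$. Its \emph{outcomes} are the infinite plays that follow these choices.

A \emph{transducer} $T$ is a nondeterministic finite automaton with transition labels in $(V\cup\{\varepsilon\})^2$. It recognizes a relation $[T]\subseteq V^*\times V^*$, and such relations are called \emph{rational} \cite{Ber79}. For finite plays, $\rho\leadsto\rho'$ means $(\rho,\rho')\in[T]$.

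Let $\exp_0(y)=y$ and $\exp_{k+1}(y)=2^{\exp_k(y)}$. A quantity is \emph{$k$-exponential} if it is at most $\exp_k$ of a polynomial in the input size. The class $k$-\EXP{} consists of the problems decidable in $k$-exponential time. Hardness refers to polynomial-time reductions. We use three classical facts.

\begin{fact}[LTL model checking \cite{VW86}]
\label{fact-mc}
Given an arena $\G$ and an LTL formula $\psi$, the positions from which some infinite path violates $\psi$ can be computed in time $|\G|^{O(1)}2^{O(|\psi|)}$.
\end{fact}

\begin{fact}[LTL games \cite{PR89,Ros92,ALM03}]
\label{fact-games}
Given an arena $\G$ and an LTL formula $\psi$, deciding whether Player 1 has a strategy whose outcomes all satisfy $\psi$ is $2$-\EXP-hard. It can be decided, and a finite-memory such strategy constructed if there is one, in time $|\G|^{2^{O(|\psi|)}}$.
\end{fact}

The time bound comes from a deterministic parity automaton for $\psi$ with $2^{2^{O(|\psi|)}}$ states and $2^{O(|\psi|)}$ priorities. Hardness on explicit game graphs is proved in \cite{ALM03} without the next operator, so duplicating positions makes the players alternate.

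\begin{fact}[Alternation \cite{CKS81}]
\label{fact-alt}
For $n\geq1$, every language in $n$-\EXP{} is accepted by a one-tape alternating Turing machine, with binary branching, that uses at most $\exp_{n-1}(P(|x|))$ cells on input $x$ (input included), for some polynomial $P$.
\end{fact}

\section{Uniform strategies}
\label{sec-uniform}

The formulas of $\R$LTL are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\X\varphi\mid\varphi\U\varphi\mid\R\varphi ,
\]
where $p$ is an atomic proposition, and $\F\varphi$ abbreviates $\mathit{true}\U\varphi$. Given $\G$ and $T$, a formula is evaluated at an index $i$ of an infinite play $\pi$. The LTL connectives have their usual meaning, and
\[
\pi,i\models\R\varphi\quad\text{if}\quad\pi',j\models\varphi\text{ for all infinite plays $\pi'$ and all $j$ with }\pi[0,i]\leadsto\pi'[0,j].
\]
The truth of $\R\varphi$ thus depends only on $\pi[0,i]$. The same goes for Boolean combinations of such formulas and propositions, and we say that they hold, or fail, \emph{at} a finite play.

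\begin{definition}
A strategy for Player 1 is \emph{$([T],\varphi)$-fully-uniform} if $\pi,0\models\varphi$ for each of its outcomes $\pi$.
\end{definition}

\section{A concrete example}
\label{sec-example}

Consider an arena in which the players write a binary word, one letter per round, and identify plays with words. Let $u\leadsto u'$ when $u$ has two different letters at distance $|u'|$. A transducer recognizes this relation: it skips a prefix of $u$, stores a letter, advances in both words until $u'$ is exhausted, and compares.

Now let $\theta$ be a formula that holds at some word, and only at words of length $d$. Then $\R\neg\theta$ holds at $u$ exactly when $u$ has period $d$. The transducer does not depend on $d$, which is supplied by $\theta$ and may be very large. Our lower bound replaces ``has period $d$'' with ``is a computation of width $d$''.

\section{Synthesizing fully-uniform strategies}
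\label{sec-synth}

The \emph{fully-uniform strategy problem} takes a triple $(\G,T,\varphi)$ and asks whether $\G$ admits a $([T],\varphi)$-fully-uniform strategy.

\begin{definition}
The \emph{$\R$-depth} of a formula is the largest number of modalities $\R$ on a branch of its syntax tree.
\end{definition}

\begin{theorem}[\cite{MPB13}]
\label{thm-main}
For formulas of $\R$-depth at most $n$, the fully-uniform strategy problem is $n$-\EXP-complete if $n>2$, and $2$-\EXP-complete if $n\leq2$.
\end{theorem}

\subsection{Upper bounds}

Let $D$ be a complete deterministic automaton over $V$, with initial state $s_0$ and transition function $\delta$. The arena $\G\times D$ starts in $(v_0,\delta(s_0,v_0))$ and has an edge from $(v,s)$ to $(v',\delta(s,v'))$ whenever $(v,v')\in E$. The position $(v,s)$ has the owner and the propositions of $v$. An \emph{extension} of $\G$ is such a product, possibly labelled with additional fresh propositions. Each play $\pi$ of $\G$ lifts to a unique play $\hat\pi$ of the extension. This is a bijection on plays, and so induces one on strategies.

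\begin{lemma}
\label{lem-elim}
Fix $k\geq0$. Given $(\G,T,\varphi)$ with $\varphi$ of $\R$-depth at most $k$, one can compute in $k$-exponential time an extension $\hat\G$ of $\G$ and an LTL formula $\hat\varphi$, no longer than $\varphi$, such that for all infinite plays $\pi$ and all $i$,
\[
\pi,i\models\varphi\iff\hat\pi,i\models\hat\varphi .
\]
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Let $k\geq1$, and let $\R\psi$ be an outermost $\R$-subformula of $\varphi$. The induction hypothesis gives an extension $\G_\psi$ of $(k-1)$-exponential size and an LTL formula $\hat\psi$. Call a position of $\G_\psi$ \emph{bad} if some infinite path from it violates $\hat\psi$. By Fact~\ref{fact-mc}, the bad positions can be computed in $k$-exponential time.

Let $B$ be the set of finite plays whose lift ends in a bad position. The graph of $\G_\psi$, with one more state to read $v_0$, is an automaton for $B$. Since $\hat\psi$ speaks only of the present and the future,
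\[
\R\psi\text{ fails at }\rho\iff\rho\leadsto\rho'\text{ for some }\rho'\in B .
\]
A nondeterministic automaton of $(k-1)$-exponential size checks the right-hand side: it runs $T$, guesses the second word, and feeds it to the automaton for $B$. By the subset construction and complementation, we obtain in $k$-exponential time a complete deterministic automaton $D_\psi$ that accepts a finite play iff $\R\psi$ holds at it.

Let $D$ be the product of these automata, of which there are at most $|\varphi|$. It still has $k$-exponential size. Take $\hat\G=\G\times D$, with a fresh proposition $p_\psi$ wherever $D_\psi$ is in an accepting state. Obtain $\hat\varphi$ by replacing each outermost $\R\psi$ with $p_\psi$.
\end{proof}

By the lemma, the $([T],\varphi)$-fully-uniform strategies of $\G$ correspond to the winning strategies of the LTL game $(\hat\G,\hat\varphi)$. Let $n\geq2$ and let $\varphi$ have $\R$-depth at most $n$. Fact~\ref{fact-games} solves this game in time $2^e$, where $e=2^{O(|\varphi|)}\log|\hat\G|$. Both factors of $e$ are $(n-1)$-exponential, so the problem is in $n$-\EXP. The cases $n<2$ are contained in the case $n=2$.

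\subsection{Lower bounds}

For $n=0$ the problem is that of solving LTL games, so Fact~\ref{fact-games} gives $2$-\EXP-hardness for every $n$. It remains to prove the following statement. Given three propositions $p$, $\tick$ and $\acc$, define
\[
\theta_0=p,\qquad\theta_{k+1}=\tick\wedge\R\neg\theta_k,\qquad\Phi_n=\F(\acc\wedge\R\neg\theta_{n-1}).
\]
The formula $\Phi_n$ has $\R$-depth $n$.

\begin{proposition}
\label{prop-hard}
For every $n\geq1$, the fully-uniform strategy problem is $n$-\EXP-hard, even with the formula fixed to be $\Phi_n$.
\end{proposition}

Fix a language in $n$-\EXP, with a machine $M$ and a polynomial $P$ as in Fact~\ref{fact-alt}. Let $x$ be an input and let $m=P(|x|)+4$.

\paragraph{The machine.}
We build a one-tape machine $A$, of size polynomial in $|x|$, that can run on a tape of any width $d\geq4$. Let $Q$ be its set of states and $\Gamma$ its tape alphabet. A configuration is a word of length $d$ over the set $C=\Gamma\cup(Q\times\Gamma)$ of \emph{cells}, where a pair marks the head. The initial configuration is
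\[
\iota_d=(q_0,{\vdash})\,\square^{d-2}\,{\dashv}.
\]
The two end markers are never crossed, overwritten or written elsewhere. At each step Player 1 picks a bit $a$, and then Player 2 picks a bit $b$. The transition is determined by the state, the scanned symbol and these bits. In the first step, $a$ alone selects one of two programs.
\begin{itemize}
\item \emph{Counting.} Ignoring all further bits, $A$ uses its $d-2$ inner cells as a binary counter, and increments it from zero until it overflows. It then spends one step in the state $\tick$, and goes to a sink state forever.
\item \emph{Simulating.} $A$ writes $x$ and simulates $M$, resolving existential choices by $a$ and universal choices by $b$. It enters the state $\acc$ if $M$ accepts, and the sink if $M$ rejects or the tape is too short.
\end{itemize}
Only the first program uses $\tick$, and only the second uses $\acc$. The machine has two properties.
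\begin{enumerate}
\item[(A)] When the configurations of the counting run are written one after another, exactly one cell carries the state $\tick$. At least $2^{d-2}$ configurations precede it, so its index $t(d)$ satisfies $t(d)\geq d\,2^{d-2}\geq2^d$.
\item[(B)] If $d\geq\exp_{n-1}(m)$, the simulation has enough room, so Player 1 can force $A$ into $\acc$ iff $M$ accepts $x$.
\end{enumerate}

\paragraph{Correct words.}
Let $\Sigma=C\times\{0,1\}^2$, and consider a word $u=u_1\dots u_r$ with letters $u_i=(c_i,a_i,b_i)\in\Sigma$. We call $u$ \emph{$d$-correct} if $c_1\dots c_r$ is a prefix of a run of $A$ of width $d$, written configuration after configuration, in which each step uses the bits attached to the head cell of the configuration it leaves. The bits attached to other cells are irrelevant.

The next content of a cell is a function $f\colon\Sigma^3\to C$ of its letter and those of its two neighbours. We let $f$ ignore the left neighbour of a left end marker and the right neighbour of a right end marker, so that it applies across the boundaries between configurations. Put $u_0=({\dashv},0,0)$. By induction on $r$, the word $u$ is $d$-correct iff
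\begin{align}
c_i&\text{ is the $i$th cell of }\iota_d &&\text{for }1\leq i\leq\min(d,r),\label{eq-init}\\
c_{i+d}&=f(u_{i-1},u_i,u_{i+1}) &&\text{for }1\leq i\leq r-d.\label{eq-step}
\end{align}

\paragraph{The arena.}
The players write a word over $\Sigma$, one letter per round, while a clock counts the rounds up to $m+1$. The initial position is $(u_0,0)\in V_1$. From $(\sigma,h)\in V_1$, Player 1 moves to any $(c,a,h')$ with $c\in C$, $a\in\{0,1\}$ and $h'=\min(h+1,m+1)$. Player 2 then picks a bit $b$ and moves to $((c,a,b),h')\in V_1$.

The finite plays ending in $V_1$ are in bijection with the words $u_1\dots u_r$ over $\Sigma$. We identify the two, and $|u|$ denotes the number $r$ of letters. Propositions hold only in $V_1$: the proposition $p$ holds when the clock equals $m$, and $\tick$ or $\acc$ holds when the cell carries the state of that name.

\paragraph{The relation.}
Only words are related, and we let
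\[
u\leadsto u'\iff|u'|\geq4\text{ and $u$ is not $|u'|$-correct}.
\]
Write $d=|u'|$. The transducer $T$ checks that $d\geq4$, and guesses which condition fails.
\begin{itemize}
\item For \eqref{eq-init}, it reads $u$ and $u'$ in lockstep up to a guessed index $i$, and checks that $c_i$ is wrong. The expected cell depends only on whether $i$ is the first, the last or an inner index of $u'$.
\item For \eqref{eq-step}, it reads $u$ alone up to a guessed index $i$. It then reads $u_{i+1}\dots u_{i+d}$ in lockstep with the whole of $u'$, and checks that $c_{i+d}\neq f(u_{i-1},u_i,u_{i+1})$, having stored these three letters.
\end{itemize}
In both cases it then reads the remaining input. It takes the letters from the positions in $V_1$, and it remembers the last position read on each side to check that both inputs are plays ending in $V_1$. Its state consists of a bounded number of letters, positions and flags. Hence $\G$ and $T$ can be built in time polynomial in $|x|$.

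\begin{lemma}
\label{lem-ruler}
Let $d_0=m$ and $d_{k+1}=t(d_k)$, so that $d_k\geq\exp_k(m)$ by (A). For every $k\geq0$:
\begin{enumerate}
\item[(i)] $\theta_k$ holds at some word, and only at words of length $d_k$;
\item[(ii)] $\R\neg\theta_k$ holds at a word $u$ iff $u$ is $d_k$-correct.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=0$, item (i) holds by the definition of the clock.

Assume (i) for $k$. The formula $\R\neg\theta_k$ fails at $u$ iff $u\leadsto u'$ for some $u'$ at which $\theta_k$ holds. Such words $u'$ exist and all have length $d_k\geq4$, so this happens iff $u$ is not $d_k$-correct. This is (ii) for $k$.

Consequently, $\theta_{k+1}$ holds exactly at the $d_k$-correct words whose last cell carries $\tick$. Their cells spell the counting run up to that cell. By (A), such words exist and all have length $t(d_k)=d_{k+1}$. This is (i) for $k+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-hard}]
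Let $d=d_{n-1}\geq\exp_{n-1}(m)$. By Lemma~\ref{lem-ruler}, an infinite play satisfies $\Phi_n$ iff one of its prefixes is a $d$-correct word whose last cell carries $\acc$. We show that Player 1 can enforce this iff she can force $A$ into $\acc$ on the tape of width $d$. By (B), the latter holds iff $M$ accepts $x$.

Suppose that she can force $A$ into $\acc$. In each round she writes the unique cell that keeps the word $d$-correct. At head cells she picks her bit according to her strategy in $A$, and elsewhere she picks $0$. Every outcome then spells a run that follows this strategy, and so has the required prefix.

Conversely, suppose that she has a $([T],\Phi_n)$-fully-uniform strategy. Prefixes of $d$-correct words are $d$-correct, so this strategy writes only correct cells until it has written one carrying $\acc$, which it eventually does. To play in $A$, she simulates this strategy. At each head cell she plays its bit $a$ and gives it her opponent's reply $b$. At other cells she gives it the reply $0$. The cells written are those of the resulting run of $A$, which therefore reaches $\acc$.
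\end{proof}

This completes the proof of Theorem~\ref{thm-main}. The algorithm of Lemma~\ref{lem-elim} applies to formulas of any depth, and the classes $n$-\EXP{} form a strict hierarchy, so we also recover the following.

\begin{corollary}
With no bound on the $\R$-depth, the fully-uniform strategy problem is decidable and not elementary.
\end{corollary}

The upper bound also yields synthesis. Fact~\ref{fact-games} constructs a finite-memory winning strategy in $\hat\G=\G\times D$ whenever there is one. Adding the state of $D$ to its memory gives a fully-uniform strategy in $\G$.

\section{Discussion}
\label{sec-discussion}

The proof separates the two sources of complexity in Theorem~\ref{thm-main}. When the formula is fixed, the time bound of Fact~\ref{fact-games} is polynomial in the arena. By Lemma~\ref{lem-elim} and Proposition~\ref{prop-hard}, the problem for the fixed formula $\Phi_n$ is therefore $n$-\EXP-complete for every $n\geq1$. The second exponential at depths $0$ and $1$ is thus due to the formula being part of the input.

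Our reduction takes advantage of the generality of rational relations. Its relation is not an equivalence, and it compares plays of different lengths. It therefore gives no lower bound for restricted classes, such as the synchronous perfect-recall relations studied in \cite{BMM24}. Nor do we treat strictly-uniform strategies, for which $\R$ ranges only over the outcomes of the strategy. For a branching-time version of the language, their existence is undecidable over rational relations \cite{MP13}.

\end{document}
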